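# Subset Selection by Pareto Optimization: How Much Recombination Can Help and Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for at most $k$ of $n$ items maximizing an objective function. The PORSS algorithm adds one-point or uniform recombination to the Pareto optimization algorithm POSS. For monotone objectives with submodularity ratio at least $\gamma$, both versions share the $(1-e^{-\gamma})$-approximation guarantee of POSS and the greedy algorithm. In this paper, we prove that these four algorithms can be separated in every direction, by almost as much as the guarantee permits.

Fix $\epsilon>0$, let $n$ be large, and let $500/\epsilon\le k\le n^{1/16}$. For every $\gamma$ and every subset of the four algorithms, we construct an instance on which, with probability $1-n^{-\Omega(k)}$, the chosen algorithms find an optimum within $n$ iterations, while the others do not exceed the ratio $1-e^{-\gamma}+\epsilon$ in $n^{\Omega(k)}$ iterations. For sparse regression and the maximization form of unsupervised feature selection, we construct ill-conditioned instances on which the two ratios are $1-\epsilon$ and $\epsilon$. In particular, recombination can make Pareto optimization much worse than both its mutation-only version and the greedy algorithm.

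## Introduction

This paper is about subset selection, i.e., choosing at most $k$ of $n$ items so that an objective $f$ is as large as possible. Maximum coverage, sparse regression and unsupervised feature selection all have this form. For a monotone $f$ with submodularity ratio $\gamma$, the greedy algorithm guarantees the approximation ratio $1-e^{-\gamma}$ (Das and Kempe 2011). Polynomially many evaluations of $f$ cannot guarantee a better constant (Nemhauser and Wolsey 1978; Harshaw et al. 2019).

POSS (Friedrich and Neumann 2015; Qian, Yu, and Zhou 2015) treats value and size as two objectives, optimizes them by mutation, and reaches the same ratio in polynomial expected time. Qian, Bian, and Feng (2020) added one-point or uniform recombination, obtaining PORSS$_o$ and PORSS$_u$. They proved that the guarantee survives, gave an example on which PORSS finds the optimum faster than POSS, and observed that PORSS is nearly always better on real data.

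These results suggest two improvements. First, their example concerns only the exact optimum, and its lower bound for POSS, $(n/(3e^{4ek}))^k$ expected iterations, is informative only for $k=O(\log n)$. One may ask how much *value* recombination can gain. Second, PORSS can imitate any step of POSS by selecting the same parent twice. One may therefore hope that PORSS matches POSS on every instance, given polynomially more time.

In this paper, we show that the gain can be almost as large as the guarantee permits, and that the hope fails by the same margin. Let $W$ be any of the sixteen subsets of $\{\text{Greedy},\text{POSS},\text{PORSS}_o,\text{PORSS}_u\}$. For fixed $\epsilon$, large $n$ and $500/\epsilon\le k\le n^{1/16}$, we construct instances with the following approximation ratios, which hold with probability $1-n^{-\Omega(k)}$.

| Problem | In $W$, after $n$ iterations | Outside $W$, after $n^{\Omega(k)}$ iterations |
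|---|---|---|
| Monotone, submodularity ratio $\ge\gamma$ | $1$ | $\le 1-e^{-\gamma}+\epsilon$ |
| Sparse regression | $\ge 1-\epsilon$ | $\le\epsilon$ |
| Unsupervised feature selection (maximization form) | $\ge 1-\epsilon$ | $\le\epsilon$ |

The gap in each row is optimal up to $\epsilon$, and the exponent of the running time is optimal up to a constant factor.

Note that exponential speed-ups by recombination are known for specially designed functions with one objective (Jansen and Wegener 2005) or several (Dang, Opris, and Sudholt 2024; Opris 2025). We borrow from this work the idea of a target region that uniform recombination hits by splitting bits evenly. The idea of a trap that only recombination enters is due to Richter, Wright, and Paxton (2008), for a single-objective function. Brandenberger, Doron-Arad, and Mossel (2026) show that recombination can be necessary for approximation when the operators are designed along with the problem. In our setting, the operators, the size objective and the class of $f$ are all given. To our knowledge, no constant gap in approximation ratio between POSS and PORSS was known in either direction.

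## Subset Selection

We identify subsets of $V=\{v_1,\dots,v_n\}$ with strings $x\in\{0,1\}^n$, and write $\mathrm{OPT}=\max_{|x|\le k}f(x)$. All objectives are monotone, i.e., nondecreasing under inclusion, and satisfy $f(\emptyset)=0$.

**Definition 1** (Submodularity Ratio (Das and Kempe 2011)). *A monotone $f$ has submodularity ratio at least $\gamma$ if, for all disjoint $S,S'\subseteq V$,*
$$\sum_{v\in S'}\big(f(S\cup\{v\})-f(S)\big)\ge\gamma\big(f(S\cup S')-f(S)\big).\tag{1}$$

The case $\gamma=1$ is submodularity. We also study the two applications on which PORSS was tested.

**Definition 2** (Sparse Regression). *The items and a target $z$ are random variables with mean 0 and variance 1. The objective is $R^2_{z,S}=1-\min_{\alpha}\mathbb E[(z-\sum_{v\in S}\alpha_vv)^2]$.*

**Definition 3** (Unsupervised Feature Selection). *The items are the columns of a matrix $\mathbf A$. The objective of a column submatrix $\mathbf S$ is $\|\mathbf S\mathbf S^+\mathbf A\|_F^2$, the total squared length of the projections of all columns onto the span of $\mathbf S$.*

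## The POSS and PORSS Algorithms

A solution $y$ *weakly dominates* $x$ if $|y|\le|x|$ and $f(y)\ge f(x)$, and *dominates* $x$ if one inequality is also strict. Both algorithms keep a population $P$, initially $\{0^n\}$. *Mutation* flips each bit independently with probability $1/n$.

In one iteration, POSS mutates a uniformly chosen member of $P$. PORSS chooses two members uniformly with replacement, recombines them, and mutates both results. It uses one of two operators:

**One-point recombination** (PORSS$_o$): the two strings swap their first $i$ bits, for a uniform $i\in\{1,\dots,n\}$.

**Uniform recombination** (PORSS$_u$): they swap each bit independently with probability $1/2$.

An offspring is discarded if its size is at least $2k$ or a member of $P$ dominates it. Otherwise it enters $P$, and the members it weakly dominates leave. After $T$ iterations, the output is the best member of size at most $k$. The greedy algorithm adds an item of largest gain $k$ times, breaking ties arbitrarily.

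Thus $P$ always contains $0^n$ and has at most one member of each size, so $|P|\le2k$. Every solution of size below $2k$ generated so far is weakly dominated by a member of $P$.

Recombining a solution with itself changes nothing. Hence, given $x\in P$, a set $X$ of at least $4k$ items and $j\in\{1,2\}$, an iteration of any of the three algorithms generates $x$ plus $j$ new items of $X$ with probability at least
$$\frac1{4k^2}\binom{|X|-2k}{j}\frac1{n^j}\Big(1-\frac1n\Big)^n=\Omega\big(k^{-2}(|X|/n)^j\big).\tag{2}$$

## The Gated Landscape

We first build an auxiliary function $h$ that leads each algorithm to a gate of its own. The gates of the algorithms in $W$ are open, and the others are closed. Later, $h$ will decide the comparisons between solutions of equal size in an actual objective $f$.

Throughout, $n$ is sufficiently large, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $k,L$ are integers with
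$$5\le L\le k/100,\qquad k\le n^{1/16}.$$
Put $\ell=8L+6$ and $K=k-4\ell$. Split the positions, from left to right, into consecutive blocks
$$B_1,\ F,\ B_2,\ B_3,\ B_4,\ M,\ C,\ D,$$
where $|B_i|=\lceil n^{3/4}\rceil$, $|M|=\lceil n/3\rceil$, $|C|=\lceil n^{1/2}\rceil$ and $|D|=\lceil n^{1/4}\rceil$. Then $|F|\ge n/2$. Items of $F$ are *fillers*, and items of $M$ are *markers*.

For a solution $x$, let $b_i,m,c,d$ be its numbers of items in $B_i,M,C,D$. We call $m$ its *stage*. It is *unlocked* if $c=3\ell$, and *locked* otherwise. Each stage imposes five conditions:

| Stage $m$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $c$ |
|---|---|---|---|---|---|
| 0 | $\le2L$ | 0 | 0 | 0 | 0 |
| 1 | $2L$ | $\le2L$ | 0 | 0 | 0 |
| 2 | $2L$ | $2L$ | $\le2L$ | 0 | 0 |
| 3 | $2L$ | $2L$ | $2L$ | $\le2L$ | 0 |
| 4 (Greedy) | $2L$ | $2L$ | $2L$ | $2L$ | $\le c_4$ |
| 6 (POSS) | $2L$ | $2L$ | $2L$ | $2L$ | $\le c_6$ |
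| 7 (PORSS$_o$) | 0 | $2L$ | $2L$ | $2L$ | $\le c_7$ |
| 8 (PORSS$_u$) | $\le L$ | $L$ | $L$ | $L$ | $\le c_8$ |

At unlisted stages, all five conditions count as violated. Stages 4, 6, 7 and 8 are the *gates*, and $m_{\mathcal A}$ is the gate of algorithm $\mathcal A$. We set $c_{m_{\mathcal A}}=3\ell$ if $\mathcal A\in W$, and $c_{m_{\mathcal A}}=\ell$ otherwise. A sixth condition, imposed at every stage, is that a locked solution has $d=0$.

**Definition 4** (Gated Landscape). *Let $\nu(x)$ be the number of conditions that $x$ violates, and call $x$ admissible if $\nu(x)=0$. Let $r(x)$ be $m+b_1+b_2+b_3+b_4$ if $m\le3$, be $2km+c$ if $m$ is a gate, and be 0 otherwise. Then*
$$h(x)=r(x)+18k(1+d)\cdot\mathbb 1[c=3\ell]-40k^2\nu(x).$$

For solutions of size below $2k$, we have $0\le r<18k$ and $18k(1+d)\le36k^2$. This gives three properties of such solutions.

- **(H1)** $h(x)\ge0$ iff $x$ is admissible. Fillers do not affect $h$.
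- **(H2)** Admissible locked solutions have $h<18k$. Among them, a higher stage means a higher $h$.
- **(H3)** Admissible unlocked solutions have $h\ge18k$. Among them, a larger $d$ means a higher $h$.

### Influence of Recombination

Recombining a solution with $0^n$ deletes a prefix under the one-point operator, and about half of every block under the uniform operator. The next lemma shows that these moves lead to gates 7 and 8, respectively, and that no algorithm easily gets beyond its own gate.

**Lemma 1.** *Let $\mathcal A$ be POSS, PORSS$_o$ or PORSS$_u$. Suppose that all members of $P$ are admissible with stage at most $m_{\mathcal A}$.*

*(a) An admissible offspring whose mutation flipped fewer than $L$ bits in $B_1\cup\dots\cup B_4$ has stage at most $m_{\mathcal A}$.*

*(b) If some $x\in P$ has size $\ell$ and stage $6\le m<m_{\mathcal A}$, then with probability $\Omega(k^{-2}L^{-3})$ the next iteration generates an admissible solution of stage $m_{\mathcal A}$ and size at most $\ell$.*

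*Proof.* (a) For POSS, every parent has $b_1=2L$ or $b_2=0$. Stages 7 and 8 both require $b_1\le L$ and $b_2\ge L$, which takes at least $L$ flips.

For PORSS$_o$, every parent satisfies
$$\big(b_1=2L\ \text{ or }\ b_2\in\{0,2L\}\big)\quad\text{and}\quad\big(b_3=2L\ \text{ or }\ b_4=0\big).$$
Wherever the cut falls, a recombined string takes all of $B_1\cup B_2$ or all of $B_3\cup B_4$ from a single parent. It therefore satisfies one of the two bracketed statements. Each of them is at least $L$ flips away from stage 8. For PORSS$_u$, there is no higher admissible stage.

(b) As $|x|=\ell$, every subset of $x$ has $c\le\ell$ and $d=0$. The parents are $x$ and $0^n$ with probability at least $1/(4k^2)$.

For PORSS$_o$, we have $m=6$. The cut falls in $F$ with probability at least $1/2$. One resulting string then loses $x\cap B_1$ and keeps all other non-fillers of $x$.

For PORSS$_u$, we have $m\in\{6,7\}$, and the first resulting string is a uniform subset of $x$. It has $b_1\le L$, has $b_2=b_3=b_4=L$, and keeps all markers, with probability at least $2^{-1}(2L+1)^{-3}2^{-7}$.

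In both cases, with constant probability mutation adds $m_{\mathcal A}-m\le2$ markers and changes nothing else. The offspring is admissible, and it is smaller than $x$ because at least $2L$ items were deleted. □

## Theoretical Analysis

We now state the form of our separations, and the conditions under which an objective inherits them from $h$.

**Definition 5** (Separation). *An instance $(a,b,L)$-separates $W$ if each of the four algorithms satisfies the following with probability at least $1-n^{-L/40}$. If it is in $W$, its output has value at least $a$ for every $T\ge n$. Otherwise, its output has value at most $b$ for every $T\le n^{L/5}$. For the greedy algorithm, $T$ plays no role.*

**Definition 6** (Realization). *Let $g$ be an integer with $L\le g<K$, and call $x$ flat if $d(x)\le g$. An objective $f$ realizes $h$ with threshold $g$ if, for solutions of size below $2k$, we have $f(x)<f(y)$ in each of the following cases:*

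- **(R1)** *$x$ and $y$ are flat, and either $|x|<|y|$, or $|x|=|y|$ and $h(x)<h(y)$;*
- **(R2)** *$y$ is not flat, $|x|\le|y|$, and $d(x)<\min\{d(y),K\}$.*

A *goal* is a solution with $|x|\le k$ and $d(x)\ge K$.

**Lemma 2.** *Suppose that $f$ realizes $h$, every goal has value at least $a$, and every flat solution of size at most $k$ has value at most $b$. Then $f$ $(a,b,L)$-separates $W$.*

The full proof is in the supplementary material, and its intuition is as follows. The block sizes create four time scales. The population first acquires an admissible member of every size, before many items of the $B_i$ have appeared. The algorithm then reaches its own gate, before many items of $C$ have appeared. If this gate is open, the algorithm collects items of $C$ and then of $D$. If it is closed, its solutions spread to every size from $\ell$ upwards and outrank the locked solutions at lower gates. In this way, PORSS can block the route along which POSS would have succeeded.

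Theorem 1 realizes $h$ with any prescribed bound on the submodularity ratio. Its base function $f_0$ is of the kind used for oracle lower bounds by Nemhauser and Wolsey (1978) and Harshaw et al. (2019).

**Theorem 1.** *Let $\gamma,\epsilon\in(0,1]$, let $n$ be sufficiently large, let $500/\epsilon\le k\le n^{1/16}$, and put $L=\lfloor\epsilon k/100\rfloor$. For every subset $W$ of the four algorithms, there is a monotone $f$ with submodularity ratio at least $\gamma$ and $\mathrm{OPT}=1$ that $(1,\,1-e^{-\gamma}+\epsilon,\,L)$-separates $W$.*

*Proof.* Let $N=K-L$ and $q=1-\gamma/N$. For a solution $x$, put
$$u=\max\{0,\min\{d,K\}-L\},\qquad t=|x|-u,\qquad f_0(x)=1-q^t(1-u/N).$$

We first verify Eq. (1) for $f_0$. Adding an item raises exactly one of $t$ and $u$ by one. The gain is $\alpha=\gamma q^t(1-u/N)/N$ or $\beta=q^t/N$, respectively. As $0\le\alpha\le\beta$, the function is monotone. If adding a set $S'$ to $x$ raises $t$ by $t'$ and $u$ by $u'$, its gain is
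$$q^t\big[(1-q^{t'})(1-u/N)+q^{t'}u'/N\big]\le t'\alpha+u'\beta,$$
by Bernoulli's inequality. If $d(x)\ge L$, at least $u'$ items of $S'$ have individual gain $\beta$, so the individual gains sum to at least $t'\alpha+u'\beta$. If $d(x)<L$, every individual gain is $\alpha=\gamma\beta$. Eq. (1) holds in both cases.

Next, let $H=2\max_x|h(x)|$ and define
$$\psi(x)=|x|(2n+1-|x|)+h(x)/H,\qquad f=\min\{1,\ f_0+\eta\psi\},$$
where $\eta>0$. Adding an item to a set of size $s<n$ raises $\psi$ by between $2(n-s)-1$ and $2(n-s)+1$. Thus $\psi$ is strictly increasing and submodular, with $\psi(\emptyset)=0$. Eq. (1) is preserved by nonnegative combinations. It is also preserved by truncation, because $\sum_v\min\{\Delta_v,\rho\}\ge\min\{\sum_v\Delta_v,\rho\}$ for nonnegative $\Delta_v$ and $\rho$. Hence $f$ is monotone with submodularity ratio at least $\gamma$.

Choose $\eta$ so that $\eta\max\psi$ is smaller than $\epsilon/3$ and than every positive difference between values of $f_0$. Then $f$ preserves all strict inequalities of $f_0$, and truncation occurs only where $f_0=1$, i.e., where $d\ge K$.

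To see that $f$ realizes $h$, write $1-f_0(x)=q^{|x|}\phi(u)$ with $\phi(u)=q^{-u}(1-u/N)$. For $u<N$,
$$\frac{\phi(u+1)}{\phi(u)}=\frac{1-1/(N-u)}{1-\gamma/N}.$$
This equals 1 if $u=0$ and $\gamma=1$, and is less than 1 otherwise. Take $g=L+1$ if $\gamma=1$, and $g=L$ otherwise. Flat solutions then have $f_0(x)=1-q^{|x|}$, which gives (R1). In case (R2), we have $u(x)<u(y)$ and $u(y)>g-L$. Hence $\phi(u(x))>\phi(u(y))$, and so $f_0(x)<f_0(y)$.

Every goal has value $1=\mathrm{OPT}$. Finally, $k-(N-1)=33L+25\le0.4\epsilon k$, so
$$q^k\ge e^{-\gamma k/(N-1)}\ge e^{-\gamma-2\epsilon/3}\ge e^{-\gamma}-2\epsilon/3.$$
Flat solutions of size at most $k$ thus have value at most $1-e^{-\gamma}+\epsilon$, and Lemma 2 applies. □

**Remark 1.** *Theorem 1 leaves little room for improvement in the ratio or the time.*

*(1) All four algorithms reach $(1-e^{-\gamma})\mathrm{OPT}$ in polynomial expected time (Das and Kempe 2011; Qian, Yu, and Zhou 2015; Qian, Bian, and Feng 2020). The gap is therefore optimal up to $\epsilon$.*

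*(2) In each iteration, POSS and PORSS mutate $0^n$ into an optimum with probability $\Omega(k^{-2}n^{-k})$. For fixed $\epsilon$, the exponent $L/5$ is therefore optimal up to a constant factor.*

For instance, take $\gamma=1$, $k=\lfloor n^{1/16}\rfloor$ and $W=\{\text{Greedy},\text{POSS}\}$. These two algorithms solve a monotone submodular instance exactly. Both versions of PORSS need $\exp(n^{\Omega(1)})$ iterations to exceed $1-1/e+\epsilon$ on it.

## Application Study

The proof of Theorem 1 adds an arbitrary perturbation to the objective. This is not available in the two applications, whose objectives are determined by $O(n^2)$ inner products. We use instead that each term of $h$ depends on only two block counts.

The items of a block will be nearby points on a moment curve, so that any $j$ of them span nearly the same $j$ coordinates. The span of a solution then records its block counts in unary. In this encoding $h$ is a quadratic form, which small correlations between the coordinates can reproduce. The supplementary material carries this out and proves the following lemma.

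**Lemma 3.** *For every $\mu\ge2k+1$, there are $\delta=\Omega(k^{-7})$, a Euclidean space $E$, nonzero vectors $a_v\in E$ for $v\notin F$, and $w\in E$ with $\mu\le\|w\|^2\le\mu+28k$, that have the following property. Let $p(x)$ be the squared length of the projection of $w$ onto $\mathrm{span}\{a_v:v\in x\setminus F\}$. If*
$$0\le f(x)-|x\cap F|-p(x)\le\delta/8\quad\text{whenever }|x|<2k,\tag{3}$$
*then $f$ realizes $h$ with threshold $K-1$, goals have value at least $\mu-1$, and flat solutions of size at most $k$ have value at most $k+1$.*

**Theorem 2.** *Let $\epsilon\in(0,1/2)$, let $n$ be sufficiently large in terms of $\epsilon$, let $500\le k\le n^{1/16}$, and put $L=\lfloor k/100\rfloor$. For every subset $W$ of the four algorithms,*

*(1) some sparse regression instance $(1-\epsilon,\,\epsilon,\,L)$-separates $W$;*

*(2) some unsupervised feature selection instance $((1-\epsilon)\mathrm{OPT},\,\epsilon\,\mathrm{OPT},\,L)$-separates $W$.*

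*Proof.* Extend the space of Lemma 3 by orthonormal vectors $u_v$, $v\in F$, orthogonal to $E$.

**Sparse Regression.** Take $\mu=2n/\epsilon$. Represent an item $v$ by $u_v$ if it is a filler, and by $a_v$ otherwise. Represent the target by $\bar w=w+\sum_{v\in F}u_v$. Turn each such vector $a$ into the random variable $\langle a,\xi\rangle/\|a\|$, where $\xi$ is one standard Gaussian vector. Then
$$\|\bar w\|^2R^2_{z,x}=|x\cap F|+p(x),\qquad\mu\le\|\bar w\|^2\le\mu+28k+n.$$
Scaling does not affect comparisons, so $R^2$ realizes $h$ by Lemma 3. Goals have $R^2\ge1-(28k+n+1)/\mu\ge1-\epsilon$. Flat solutions of size at most $k$ have $R^2\le(k+1)/\mu\le\epsilon$. Lemma 2 gives (1).

**Unsupervised Feature Selection.** Take $\mu=32k/\epsilon$ and $\sigma=|F|^{-1/2}$. The column of $v$ is $u_v+\sigma w$ if $v$ is a filler, and $\tau a_v$ otherwise, for a small $\tau>0$.

Consider a solution $x$ of size below $2k$ with $s$ fillers. Let $U=\mathrm{span}\{a_v:v\in x\setminus F\}$, and let $w'$ be the component of $w$ orthogonal to $U$. The selected columns span the orthogonal sum of $U$ and
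$$U'=\mathrm{span}\{u_v+\sigma w':v\in x\cap F\}.$$
The contributions to $f(x)$ are as follows.

- On $U$, the filler columns contribute $|F|\sigma^2p(x)=p(x)$ in total.
- On $U'$, each selected filler contributes $1+\sigma^2\|w'\|^2$.
- On $U'$, each other filler contributes at most $s\sigma^4\|w'\|^4$. This is because its inner product with each of the $s$ spanning vectors is $\sigma^2\|w'\|^2$, and their Gram matrix has all eigenvalues at least 1.
- The non-filler columns contribute at most $\tau^2\sum_v\|a_v\|^2$ in total.

Thus
$$0\le f(x)-s-p(x)\le\frac{2k(\|w\|^2+\|w\|^4)}{|F|}+\tau^2\sum_{v\notin F}\|a_v\|^2.$$
The first term on the right, divided by $\delta$, is $O(k^{10}/(\epsilon^2n))=O(\epsilon^{-2}n^{-3/8})$. So Eq. (3) holds for large $n$ and small $\tau$, and $\mu-1\le\mathrm{OPT}\le\mu+29k+1$. Goals have value at least $\mu-1\ge(1-\epsilon)\mathrm{OPT}$. Flat solutions of size at most $k$ have value at most $k+1\le\epsilon\,\mathrm{OPT}$. Lemma 2 gives (2). □

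**Remark 2.** *The separations cover the usual parameter settings.*

*(1) Qian, Bian, and Feng (2020) run POSS for $2ek^2n$ iterations and PORSS for $ek^2n$. Both numbers lie between $n$ and $n^{L/5}$ when $L\ge6$.*

*(2) Both theorems remain true if PORSS recombines only with probability $p_c\ge n^{-1/16}$ in each iteration. The only change is a factor $p_c$ in Lemma 1(b), and the proof of Lemma 2 needs only $\Omega(k^{-2}n^{-1/4})$ there.*

## Conclusion

This paper determines how far recombination can change the approximation ratio of Pareto optimization, for budgets between a large constant and $n^{1/16}$. Any subset of the greedy algorithm, POSS and the two versions of PORSS can succeed quickly while the rest stay near the worst-case ratio for $n^{\Omega(k)}$ iterations. The observed advantage of PORSS thus cannot be derived from submodularity alone, or from the form of the objective in the two applications. Our instances are purpose-built, those for the applications are ill-conditioned, and the constants are not optimized. It would be interesting to find conditions on the data under which recombination is never harmful.

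## References

Brandenberger, A.; Doron-Arad, I.; and Mossel, E. 2026. Genetic algorithms with optimization guided operators. arXiv:2606.12279.

Cover, T. M., and Van Campenhout, J. M. 1977. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics* 7(9):657–661.

Dang, D.-C.; Opris, A.; and Sudholt, D. 2024. Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. *Artificial Intelligence* 330:104098.

Das, A., and Kempe, D. 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML'11*, 1057–1064.

Friedrich, T., and Neumann, F. 2015. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation* 23(4):543–558.

Harshaw, C.; Feldman, M.; Ward, J.; and Karbasi, A. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML'19*, 2634–2643.

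Jansen, T., and Wegener, I. 2005. Real royal road functions – where crossover provably is essential. *Discrete Applied Mathematics* 149:111–125.

Nemhauser, G. L., and Wolsey, L. A. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3):177–188.

Opris, A. 2025. Many objective problems where crossover is provably essential. arXiv:2412.18375.

Qian, C.; Bian, C.; and Feng, C. 2020. Subset selection by Pareto optimization with recombination. In *AAAI'20*.

Qian, C.; Yu, Y.; and Zhou, Z.-H. 2015. Subset selection by Pareto optimization. In *NIPS'15*, 1765–1773.

Richter, J. N.; Wright, A.; and Paxton, J. 2008. Ignoble trails – where crossover is provably harmful. In *PPSN'08*, 92–101.

## Supplementary Material

This part proves Lemmas 2 and 3.

**Proof of Lemma 2.** It suffices to show that, with the stated probability, an algorithm in $W$ generates a goal within $n$ iterations, and any other algorithm holds only flat solutions for $n^{L/5}$ iterations.

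For an admissible solution of stage $m\le3$, a *path item* is a new item of $B_{m+1}$ if $b_{m+1}<2L$, and a new marker otherwise. Adding a path item keeps the solution admissible and raises $h$. No other single addition raises $h$.

**The greedy algorithm.** By (R1), it maximizes $h$ as long as all candidates are flat. It therefore adds path items and reaches stage 4 after $\ell-2$ steps. Stage 5 is inadmissible, so it next adds items of $C$ until $c=c_4$.

If Greedy $\notin W$, only fillers now keep the solution admissible, and the output has $d=0$. If Greedy $\in W$, the solution is now unlocked. The algorithm adds items of $D$, by (R1) and (H3) while $d<g$, and by (R2) while $g\le d<K$. It reaches a goal after $4\ell-2+K\le k$ steps.

**Phases.** Now let $\mathcal A$ be one of the other three algorithms. Consider four consecutive phases, where phase $i$ lasts $T_i=\lceil n^{i/4-1/32}\rceil$ iterations. Their total length is at most $n\le n^{L/5}$. Phases 3 and 4 are used only if $\mathcal A\in W$. Let
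$$R_1=B_1\cup\dots\cup B_4\cup C\cup D,\qquad R_2=C\cup D,\qquad R_3=D,$$
so that $|R_i|\le5n^{1-i/4}$. We call the following events *bad*.

- Some single mutation in the first $n^{L/5}$ iterations flips at least $L$ bits of $R_1$.
- For some $i\le3$, phases $1,\dots,i$ together contain at least $L$ flips in $R_i$.

If the probabilities of independent events sum to $\lambda$, then at least $L$ of them occur with probability at most $\lambda^L$. So the first bad event has probability at most $2(5n^{-1/20})^L$, and the second at most $3(O(n^{-1/32}))^L$. Recombination introduces no new items. Thus, unless a bad event occurs, every solution generated up to the end of phase $i\le3$ has fewer than $L$ items of $R_i$.

We will divide each phase into at most $4k$ steps. Provided that the earlier phases were completed and no bad event occurs, a completed step is never undone, and a specified kind of offspring completes the next step. In phase $i$, each iteration generates such an offspring with conditional probability at least
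$$p_i=\Omega(k^{-2}n^{-(i-1)/4}).$$
This bound follows from Eq. (2) for every step below except one, which uses Lemma 1(b).

Count an iteration of phase $i$ as a success if it completes a step, or the phase is already complete, or an earlier phase was not completed, or a bad event has occurred by its end. Given any history, an iteration is a success with probability at least $p_i$. As $k^3\le n^{3/16}$, we have $p_iT_i=\Omega(kn^{1/32})$. By the Chernoff bound, the phase has fewer than $4k$ successes with probability $\exp(-\Omega(kn^{1/32}))$.

Hence, with probability at least $1-n^{-L/40}$, no bad event occurs and all phases in use are completed. It remains to specify the steps, assuming that no bad event occurs.

As long as all generated solutions are flat, (R1) makes solutions of different sizes incomparable. The member of size $s$, denoted $x^s$, then has the largest $f$, and thus the largest $h$, among the generated solutions of size $s$. In particular, $h(x^s)$ never decreases. This applies throughout phases 1 to 3, where $d<L\le g$.

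**Phase 1.** For $s=1,\dots,2k-1$, step $s$ is to make $x^s$ admissible. Adding a filler to $x^{s-1}$ achieves this. All solutions have fewer than $L$ items of $R_1$, so the admissible ones have stage 0. At the end of the phase, the following holds:

**(I)** Every size below $2k$ has a member, which is admissible with stage at most $m_{\mathcal A}$.

By (H1) and Lemma 1(a), property (I) persists as long as all generated solutions are flat, up to iteration $n^{L/5}$.

**Phase 2.** All solutions in this phase are locked, so by (H2) the stage of $x^s$ never decreases. The steps are as follows.

1. For $s=1,\dots,\ell-2$, achieve $h(x^s)\ge s$. If $h(x^{s-1})\ge s$, add a filler to $x^{s-1}$. Otherwise $h(x^{s-1})=s-1<2k$, so its stage is at most 3, and we add a path item. Afterwards $h(x^{\ell-2})\ge8L+4$, so $x^{\ell-2}$ has stage at least 4.
2. Make the stage of $x^\ell$ at least 6. Add two markers to $x^{\ell-2}$ if its stage is 4, and two fillers otherwise.
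3. Obtain a member of stage $m_{\mathcal A}$ and size at most $\ell$. If there is none yet, Lemma 1(b) applies to $x^\ell$. Its probability bound suffices because $L^3\le n^{1/4}$.
4. Spread this stage to all larger sizes below $2k$, adding one filler per step.

At the end of the phase, we also have:

**(J)** Every member of size at least $\ell$ has stage $m_{\mathcal A}$.

**The case $\mathcal A\notin W$.** Under (I) and (J), every member has $c\le\ell$, either because its size is below $\ell$ or because its gate is closed. Every member therefore has $d=0$. An offspring has $c<2\ell+L<3\ell$ and $d<L$, so it is locked and flat.

If the offspring replaces a member, then it is admissible by (H1), its stage is no lower by (H2), and its stage is at most $m_{\mathcal A}$ by Lemma 1(a). By induction, (I) and (J) hold up to iteration $n^{L/5}$, and all members are flat.

**Phase 3, for $\mathcal A\in W$.** Step $j$, for $j=1,\dots,3\ell$, is to achieve
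$$h(x^{\ell+j})\ge2km_{\mathcal A}+j.$$
This holds for $j=0$ by (J). Suppose that it holds for some $j<3\ell$. If the inequality is strict, add a filler. Otherwise $x^{\ell+j}$ is locked, with stage $m_{\mathcal A}$ and $c=j$. Add an item of $C$, which is allowed because the gate is open.

An admissible locked solution of stage at most $m_{\mathcal A}$ has $h<2km_{\mathcal A}+3\ell$. By (I), the member $x^{4\ell}$ is therefore admissible and unlocked at the end of the phase.

**Phase 4, for $\mathcal A\in W$.** Solutions that are not flat may now appear, so we no longer use (I). For $0\le j\le K$, call $x$ *$j$-good* if $|x|\le4\ell+j$, $d(x)\ge j$, and $x$ is either not flat, or admissible and unlocked. The phase starts with a 0-good member.

Any $y$ that weakly dominates a $j$-good solution $x$ is itself $j$-good. The size bound is immediate, and there are three cases.

- If $x$ is not flat, (R2) gives $d(y)\ge\min\{d(x),K\}$. This is at least $j$ and greater than $g$.
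- If $x$ is flat and $y$ is not, then $d(y)>g\ge d(x)\ge j$.
- If both are flat, (R1) gives $|y|=|x|$ and $h(y)\ge h(x)$. By (H1) to (H3), $y$ is admissible and unlocked, with $d(y)\ge d(x)$.

Thus, once a $j$-good solution is generated, $P$ always contains one. Step $j$ is to generate it, by adding an item of $D$ to a $(j-1)$-good member. A $K$-good solution is a goal. □

**Proof of Lemma 3.** Prescribing the order of subsets through a Gaussian model, in order to defeat selection procedures, goes back to Cover and Van Campenhout (1977). The construction below does not rely on their result.

**A quadratic form for $h$.** Let $I$ consist of the pairs $(X,j)$, where $X$ is one of the seven blocks other than $F$ and $1\le j<2k$. Then $|I|<14k$. For $|x|<2k$, let
$$J(x)=\{(X,j)\in I:j\le|x\cap X|\},$$
so that $|J(x)|=|x\setminus F|$.

By Definition 4, $h$ is a sum of six functions, of the pairs $(m,b_1),\dots,(m,b_4)$, $(m,c)$ and $(c,d)$. Each such function $\varphi$ vanishes at $(0,0)$ and has absolute value $O(k^2)$ on $\{0,\dots,2k-1\}^2$. By telescoping,
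$$\begin{aligned}\varphi(s,t)={}&\sum_{i=1}^s\big[\varphi(i,0)-\varphi(i-1,0)\big]+\sum_{j=1}^t\big[\varphi(0,j)-\varphi(0,j-1)\big]\\&+\sum_{i=1}^s\sum_{j=1}^t\big[\varphi(i,j)-\varphi(i-1,j)-\varphi(i,j-1)+\varphi(i-1,j-1)\big].\end{aligned}$$
Place the terms of the single sums on the diagonal of a matrix indexed by $I$. Split each term of the double sum equally between its two symmetric entries. Summing over the six functions gives a symmetric matrix $\mathbf Q$ with entries $O(k^2)$ such that
$$h(x)=\mathbf 1^{\top}\mathbf Q_{J(x)}\mathbf 1,\tag{4}$$
where $\mathbf Q_J$ is the principal submatrix on $J$.

Now set the row and column of the index $*=(D,K)$ to zero. Eq. (4) remains true whenever $d(x)<K$. The spectral norm satisfies $\|\mathbf Q\|=O(k^3)$, so
$$\delta=\frac1{32k(1+\|\mathbf Q\|)^2}=\Omega(k^{-7}).$$

**The target.** The matrix $\mathbf I-\delta\mathbf Q$ has all eigenvalues at least $1/2$. Let $(e_i)_{i\in I}$ be a basis of a Euclidean space $E$ with this Gram matrix. Then $e_*$ is a unit vector orthogonal to the others. Define $w$ by $\langle w,e_*\rangle=\sqrt\mu$ and $\langle w,e_i\rangle=1$ for $i\ne*$. This gives $\mu\le\|w\|^2\le\mu+2|I|\le\mu+28k$.

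Let $p_0(x)$ be the squared length of the projection of $w$ onto $\mathrm{span}\{e_i:i\in J\}$, where $J=J(x)$. If $d(x)\ge K$, then $*\in J$ and $p_0(x)\ge\mu$. If $d(x)<K$, then
$$p_0(x)=\mathbf 1^\top(\mathbf I-\delta\mathbf Q_J)^{-1}\mathbf 1=|x\setminus F|+\delta h(x)+\delta^2\,\mathbf 1^\top\mathbf Q_J^2(\mathbf I-\delta\mathbf Q_J)^{-1}\mathbf 1.$$
The last term has absolute value at most $4k\delta^2\|\mathbf Q\|^2\le\delta/8$.

**The items.** For a small $\theta>0$, give the $i$-th item of block $X$ the vector
$$a_{X,i}=\sum_{j=1}^{2k-1}(i\theta)^{j-1}e_{X,j}.$$
Consider $s<2k$ distinct items of $X$, with index set $S$, and let $j\le s$. Since Vandermonde matrices are invertible, there are coefficients $\lambda_i$, independent of $\theta$, such that $\sum_{i\in S}\lambda_i\,i^{j'-1}=\mathbb 1[j'=j]$ for $j'=1,\dots,s$. Hence
$$\theta^{1-j}\sum_{i\in S}\lambda_ia_{X,i}\longrightarrow e_{X,j}\qquad\text{as }\theta\to0.$$
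Thus $\mathrm{span}\{a_v:v\in x\setminus F\}$ has a basis converging to the linearly independent family $(e_i)_{i\in J(x)}$, and so $p(x)\to p_0(x)$. As there are finitely many solutions, we can fix $\theta$ with $|p(x)-p_0(x)|\le\delta/8$ for all $|x|<2k$.

**Realization.** Let $f$ satisfy Eq. (3), and take $g=K-1$. A flat solution of size below $2k$ satisfies
$$\big|f(x)-|x|-\delta h(x)\big|\le3\delta/8,\qquad\delta|h(x)|\le2k\delta\|\mathbf Q\|\le1/16.$$
Therefore $|f(x)-|x||\le1/8$, so $f$ orders flat solutions first by size. As $h$ is integer-valued and $2\cdot3\delta/8<\delta$, it orders those of equal size by $h$. This proves (R1), and also the bound $k+1$ for flat solutions of size at most $k$.

A solution of size below $2k$ that is not flat has $f\ge\mu-1\ge2k$. This exceeds the value of every flat solution of size below $2k$, which proves (R2) and the bound for goals. □
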